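\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title{The Price of Leaked Bids \\ in Multiple-Object Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the budget-constrained auction of $n$ objects, or Colonel Blotto game, when an adversary knows his opponent's bidding algorithm and also receives a message of bounded length about the bids actually drawn. The message may be any function of the bids. For two bidders with arbitrary budgets and arbitrary common object values, we give an explicit formula for what the disadvantaged bidder can secure, and an algorithm that secures it. The formula is correct up to $O(\log n)$ bits in the message length and five objects in the payoff. It is exact when budgets and information are bounded only on average. For equal budgets and values, we also determine the cost of short messages; one bit costs $(1+o(1))\sqrt{n/(8\pi)}$ objects. This part uses the recent proof of the simplex mean width conjecture, and shows that one algorithm has asymptotically least loss for all message lengths at once. For $k$ bidders with equal budgets and values and a leak linear in $n$, we give an algorithm that is asymptotically optimal among uniformly permuted bid sequences. If the adversary's limits hold only on average, it is asymptotically optimal among all algorithms that the disadvantaged bidders use in common.
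\end{abstract}

\begin{keywords}
auction theory, bidding algorithms, Colonel Blotto game, adversarial leakage, rate-distortion theory
\end{keywords}

\begin{AMS}
91A05, 91A06, 91B26, 94A34, 60G15
\end{AMS}

\section{Introduction}
A sealed-bid auction protects a bidder only as far as his bids stay sealed. Motivated by the disclosure of electronically transmitted bids, Kao, Qi, and Tan \cite{KQT} studied an auction in which $k$ bidders with equal budgets bid on $n$ objects at once, and one of them knows the algorithms of the others. They showed that a disadvantaged bidder can still secure $n/2$ objects when $k=2$. When $k$ divides $n$, a common algorithm secures $n/k$ objects for each disadvantaged bidder.

Their adversary is oblivious: he learns nothing about the bids actually drawn. The guarantee depends heavily on this. For even $n$ and budgets scaled to $n/2$, their two-bidder algorithm draws $u$ uniformly from $[0,1]$, bids $u$ on half of the objects, and bids $1-u$ on the rest. An adversary who is told only whether $u<1/2$ can win a pair of objects for $3/2$. One leaked bit thus leaves the bidder at most $n/3+2$ objects. We ask how much a leak must cost, and how one should bid when a leak is feared.

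Without leaks, this auction is the Colonel Blotto game. Gross and Wagner \cite{GW} solved it for two equal budgets, and Roberson \cite{Rob} for two unequal budgets and equal values. The version in which budgets hold in expectation is the General Lotto game \cite{Hart,KR,Mye}. Boix-Adser\`a, Edelman, and Jayanti \cite{BEJ} give equilibria for more bidders. The joint distribution conjectured in \cite{KQT} for general $n\geq k$ exists by a theorem of Wang and Wang \cite{WW}.

Less is known about leaks. Alon, Emek, Feldman, and Tennenholtz \cite{AEFT} introduced the model that we use, in which the adversary chooses which bits to learn. They gave tight worst-case bounds over zero-sum games with binary payoffs. Work on Blotto and Lotto games has prescribed the form of the leak. Fuchs and Khargonekar \cite{FK} consider a sensor network. D\'{\i}az-Garc\'{\i}a, Paarporn, and Marden \cite{DPM} solve the one-object Lotto game with one fixed threshold sensor, and leave finer and optimized signals to future work. Brethouwer, van Ginkel, and Lindelauf \cite{BGL} let each bid be revealed with a given probability; they solve the one-object Lotto game and give bounds for several objects. To our knowledge, the cost of an arbitrary message was not known even for one bit.

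We use the following model, stated first for two bidders.
\begin{itemize}
\item There are $n\geq2$ objects. Object $j$ has value $w_j\in(0,1]$ to both bidders, and $T=\sum w_j$.
\item The disadvantaged bidder $\B$ has budget $b>0$, and the adversary $\A$ has budget $a>0$. A sequence of nonnegative bids is \emph{feasible} if its sum is within the budget. Each object goes to the higher bid. Let $W(x,y)$ be the value $\B$ wins when he bids $x$ and $\A$ bids $y$. Ties may be broken by any rule. We give them to $\A$ when proving a guarantee for $\B$, and conversely.
\item $\B$ draws a feasible sequence $X$ by an algorithm known to $\A$. An informant sees $X$ and sends $\A$ one of $M$ messages. Thus $\A$ prepares feasible sequences $y^1,\ldots,y^M$, and the informant names the best. We write $\ell=\ln M$ and
\[
V(M)=\sup_X\ \inf_{y^1,\ldots,y^M}\ \E\min_m W(X,y^m).
\]
\item A stronger, \emph{averaged adversary} may draw his bids $Y$ from any conditional distribution given $X$ with $\E\sum Y_j\leq a$ and mutual information $I(X;Y)\leq\ell$.
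\end{itemize}

Our main result concerns two bidders with arbitrary budgets and values. Let
\begin{equation}\label{e:Gamma}
d=\frac{a-b}{\max(a,b)},\quad g(u)=\ln\frac{u}{1-e^{-u}},\quad
\Gamma(\ell)=\sup_{\beta>0}\frac{\sum_j\bigl(g(\beta w_j)-g(d\beta w_j)\bigr)-\ell}{\beta},
\end{equation}
where $g(0)=0$. With $\Delta=11\ln(en)$, we prove that
\[
\Gamma(\ell+\Delta)-1\ \leq\ V(M)\ \leq\ \Gamma(\ell-\Delta)+5,
\]
the upper bound for $\ell\geq\Delta$. If the adversary is averaged and $\B$'s budget also holds in expectation, the value is exactly $\Gamma(\ell)$ for every $\ell>0$. The classical Lotto value $(1-d)T/2$ is the endpoint $\Gamma(0)$ of this curve.

The margin $\Delta$ hides the effect of a few bits. For equal budgets and unit values we determine that too. If $\omega_M$ is the expected maximum of $M\geq2$ independent standard normal variables, then
\[
V(M)=\frac n2-\omega_M\sqrt{\frac{(M+1)n}{12M}}+O(n^{1/3}\ell^{7/6}).
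\]
It follows that in this case $\B$ need not know how much is leaking. Bidding in proportion to independent uniform variables has asymptotically least loss for every $M\geq2$. This algorithm was proposed as an approximate equilibrium without leaks by Vu, Loiseau, and Silva \cite{VLS}.

We then treat $k$ bidders with equal budgets, unit values, and a leak linear in $n$. We find the asymptotically best bid sequence to permute uniformly at random. It is a deformation of the sequence $1^{k-1},\ldots,n^{k-1}$ of \cite{KQT}. Against an averaged adversary, no common algorithm of any kind is asymptotically better.

Exponential tilting and random coding are standard in rate-distortion theory \cite{Ber}. Our work lies in solving the resulting game between source and code, and in meeting both budgets with certainty. Section~\ref{s:two} treats two bidders, \S\ref{s:few} short messages, and \S\ref{s:many} multiple bidders. Section~\ref{s:end} gives the exact averaged value and open problems.

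We use the Donsker--Varadhan inequality in the following form:
\begin{equation}\label{e:DV}
\text{if $\E e^{f(X,y)}\leq1$ for every fixed $y$, then $\E f(X,Y)\leq I(X;Y)$.}
\end{equation}
If $Y$ takes at most $M$ values, then $I(X;Y)\leq\ln M$.

\section{The Two-Bidder Case}\label{s:two}
Let $d^+=\max(d,0)$ and $d^-=\max(-d,0)$. Put $\gamma(u)=g(u)-g(du)$ and $G(\beta)=\sum_j\gamma(\beta w_j)$, so that $\Gamma(\ell)=\sup_\beta(G(\beta)-\ell)/\beta$. Since $e^{-g(u)}=\int_0^1e^{-uv}dv$, we have $0<g'<1$ and $g(-u)=g(u)-u$. Also $g(u)\leq\ln(1+u)$ for $u\geq0$. Hence $\gamma(u)=d^-u+g(u)-g(|d|u)$, and
\begin{equation}\label{e:facts}
|\gamma'|\leq2,\qquad 0\leq G(\beta)-\beta d^-T\leq n\ln(1+\beta),\qquad \Gamma(\ell)\geq d^-T.
\end{equation}

\subsection{Two Distributions for a Single Object}
Let $u,\lambda,\mu>0$ with $\lambda a=\mu b$. Put $L=u/\max(\lambda,\mu)$ and $\kappa=e^{g(du)}/u$. Then $\lambda L=(1-d^+)u$ and $\mu L=(1-d^-)u$. Define two distributions on $[0,L]$:
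\begin{itemize}
\item $P(u,\lambda,\mu)$ has mass $d^+$ at $0$ and density $\kappa\lambda e^{(\lambda-\mu)x}$;
\item $Q(u,\lambda,\mu)$ has mass $d^-$ at $0$ and density $\kappa\mu e^{(\lambda-\mu)y}$.
\end{itemize}
The densities integrate to $\lambda L/u$ and $\mu L/u$, so both have total mass $1$. The next lemma plays the role that the uniform marginal plays when there is no leak.

\begin{lemma}\label{l:single}
If $X\sim P(u,\lambda,\mu)$ and $Y\sim Q(u,\lambda,\mu)$, then for all $x,y\geq0$,
\begin{align}
\E\, e^{\mu X-u\one[X>y]}&\leq e^{\lambda y-\gamma(u)},\label{e:P}\\
\E\, e^{-\lambda Y-u\one[Y\leq x]}&\geq e^{-\mu x-\gamma(u)}.\label{e:Q}
\end{align}
\end{lemma}
\begin{proof}
The definitions give $d^+=\kappa(1-e^{\lambda L-u})$, $d^-=\kappa(e^{u-\mu L}-1)$, and $e^{-\gamma(u)}=\kappa(1-e^{-u})$. For $y\leq L$, the left side of (\ref{e:P}) is
\[
\kappa\left[(1-e^{\lambda L-u})+(e^{\lambda y}-1)+e^{-u}(e^{\lambda L}-e^{\lambda y})\right]=\kappa(1-e^{-u})e^{\lambda y}.
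\]
For $x\leq L$, the left side of (\ref{e:Q}) is
\[
\kappa\left[e^{-u}(e^{u-\mu L}-1)+e^{-u}(1-e^{-\mu x})+(e^{-\mu x}-e^{-\mu L})\right]=\kappa(1-e^{-u})e^{-\mu x}.
\]
Beyond $L$, both left sides are constant.
\end{proof}

\subsection{$\B$'s Bidding Algorithm}
The algorithm has a parameter $\beta>0$. It draws $X'_j\sim P(\beta w_j,b/a,1)$ independently, computes $\Sigma=\sum X'_j$, and bids $X=bX'/\Sigma$, or $X=0$ if $\Sigma=0$. When $a=b$, the bids are proportional to $w_jU_j$ for independent uniform $U_j\in[0,1]$, and do not depend on $\beta$.

\begin{lemma}\label{l:lower}
If $Y$ is always feasible and $I(X;Y)\leq\ell$, then
\[
\E W(X,Y)\geq\frac{G(\beta)-\ell-1-\ln(n+1)}{\beta}-\frac1e.
\]
\end{lemma}
\begin{proof}
Fix a feasible $y$. For an integer $r\geq1$, let $W_r=\sum w_j\one[X'_j>ry_j/b]$. If $r-1\leq\Sigma<r$, then $W(X,y)\geq W_r$. By independence and (\ref{e:P}),
\[
\E\left[e^{-\beta W(X,y)};\ r-1\leq\Sigma<r\right]\leq e^{1-r}\,\E e^{\Sigma-\beta W_r}
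\leq e^{1-r+r\sum y_j/a-G(\beta)}\leq e^{1-G(\beta)}.
\]
Since $\Sigma\leq\beta n$, at most $(n+1)\max(1,\beta)$ values of $r$ occur. Sum over them, apply (\ref{e:DV}), and use $(\ln\beta)/\beta\leq1/e$.
\end{proof}

\subsection{$\A$'s Bidding Algorithm}
The adversary draws his list at random, using the distributions $Q$. The right parameters depend on $\B$'s bids, and must meet a budget and a payoff target at the same time. We find them on a grid by the path argument familiar from the game of Hex \cite{Gale}.

\begin{lemma}\label{l:cover}
For every $\ell_0\geq0$, there is a random feasible sequence $Y$ for $\A$ such that, for every feasible $x$ of $\B$,
\[
\Pr\{W(x,Y)\leq\Gamma(\ell_0)+4\}\geq\frac{e^{-\ell_0-5}}{400\,n^{10}}.
\]
\end{lemma}
\begin{proof}
Let $t=\Gamma(\ell_0)$ and $N=20n^3$. For a point $z=(p,r)$ of the grid $\{n,\ldots,nN\}^2$ and $j=1,\ldots,n$, put
\[
p_j=\left\lfloor\frac{p+j-1}{n}\right\rfloor,\quad r_j=\left\lfloor\frac{r+j-1}{n}\right\rfloor,\quad
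(u_j,\lambda_j,\mu_j)=\left(\frac{p_jw_j}{n},\frac{r_j}{a},\frac{r_j}{b}\right).
\]
Then $p_1\leq p_j\leq p_1+1$, and increasing $p$ by one changes exactly one $p_j$. The same holds for $r$. Let $Q_z$ be the product of the distributions $Q(u_j,\lambda_j,\mu_j)$. To generate $Y$, choose $z$ uniformly, draw a sequence from $Q_z$, and set a uniformly chosen pair of its bids to zero. If the result is infeasible, replace it by the zero sequence.

Step 1: a change of measure. Fix $x$. Let $\tilde Q_z$ be the product distribution whose density with respect to $Q_z$ is proportional to $\prod_j e^{-\lambda_jy_j-u_j\one[y_j\leq x_j]}$. By (\ref{e:Q}),
\[
\ln\frac{dQ_z}{d\tilde Q_z}(y)\geq\sum_j\left(u_j\one[y_j\leq x_j]-\gamma(u_j)+\frac{r_jy_j}{a}-\frac{r_jx_j}{b}\right).
\]
Call $(z,y)$ \emph{heavy} if $\sum y_j>a$ or $r=n$, and \emph{light} otherwise. In either heavy case, $\sum r_jy_j/a-\sum r_jx_j/b\geq-1$. With $\beta=p_1/n$, we have $\beta w_j\leq u_j\leq\beta w_j+1/n$, so (\ref{e:facts}) gives $\sum\gamma(u_j)\leq G(\beta)+2$. Thus, for heavy $(z,y)$,
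\begin{equation}\label{e:ratio}
\ln\frac{dQ_z}{d\tilde Q_z}(y)\geq\beta W(x,y)-G(\beta)-3.
\end{equation}

Let $E_z$ be the set of $y$ such that
\begin{itemize}
\item $(z,y)$ is heavy, and $y$ becomes feasible when some two bids are set to zero;
\item $W(x,y)\leq t+2$, and either $W(x,y)\geq t$ or $p=n$.
\end{itemize}
On $E_z$ the right side of (\ref{e:ratio}) is at least $-\ell_0-5$. Indeed, $\beta t-G(\beta)\geq-\ell_0$ by the definition of $t$, and $G(1/n)\leq2$.

Step 2: a path across the grid. For each $j$ and each value of $(p_j,r_j)$, draw one independent sample from the corresponding factor of $\tilde Q_z$. Assembling these gives a sequence $Y(z)\sim\tilde Q_z$ at every grid point. At corners of the same grid cell, the sequences differ in at most two bids. Call $z$ heavy or light according to $(z,Y(z))$. The side $r=n$ is heavy. The side $r=nN$ is light, because there $Y_j(z)\leq u_j/\lambda_j\leq a/n$.

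Cut each cell into two triangles, and call an edge \emph{mixed} if it has one heavy and one light end. Each triangle has zero or two mixed edges, so chains of triangles pair up the mixed boundary edges. There are an odd number of these on the side $p=n$, and none on the sides $r=n$ and $r=nN$. Hence some chain joins the side $p=n$ to the side $p=nN$. Let $z_0,\ldots,z_h$ be the heavy ends of its successive mixed edges. Each $z_i$ shares a cell with a light point, so $Y(z_i)$ becomes feasible when two bids are set to zero. Consecutive values of $W(x,Y(z_i))$ differ by at most $2$. Therefore, if $W(x,Y(z_h))\leq t+2$, then the first $i$ with $W(x,Y(z_i))\leq t+2$ satisfies $Y(z_i)\in E_{z_i}$.

Step 3: counting. On the side $p=nN$ we have $\beta=20n^2$. If $(z,y)$ is heavy there and $W(x,y)>t+2$, then by (\ref{e:facts}) the right side of (\ref{e:ratio}) is at least $2\beta-n\ln(1+\beta)-3\geq30n^2$. Such $y$ have $\tilde Q_z$-probability at most $e^{-30n^2}$. This side has at most $20n^4$ points, so $W(x,Y(z_h))\leq t+2$ with probability at least $1/2$. By Step 2, $\sum_z\tilde Q_z(E_z)\geq1/2$, and by Step 1, $\sum_zQ_z(E_z)\geq e^{-\ell_0-5}/2$. There are at most $400n^8$ grid points and $n^2/2$ pairs of bids, and setting two bids to zero raises $W$ by at most $2$. The bound follows.
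\end{proof}

\begin{theorem}\label{t:main}
Let $\Delta=11\ln(en)$. For all budgets, all values in $(0,1]$, and all $M$, $\B$'s algorithm with a suitable $\beta$ secures at least $\Gamma(\ell+\Delta)-1$. If $\ell\geq\Delta$, no algorithm secures more than $\Gamma(\ell-\Delta)+5$.
\end{theorem}
\begin{proof}
For the first claim, use Lemma~\ref{l:lower} with a $\beta$ that comes within $1/2$ of the supremum defining $\Gamma(\ell+\Delta)$. For the second, let the list consist of $M$ independent samples from Lemma~\ref{l:cover} with $\ell_0=\ell-\Delta$. Since $e^6>400$, each succeeds against a given $x$ with probability at least $n/M$. All of them fail with probability at most $e^{-n}$, which adds less than $1$ to $\B$'s expected winnings. Averaging over $X$ gives a fixed list that does as well.
\end{proof}

\begin{corollary}\label{c:rates}
Fix $a/b$ and let $n\to\infty$.
\begin{enumerate}
\item If $\ln n=o(\ell)$ and $\ell=o(\sum w_j^2)$, then
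\[
V(M)=\frac{1-d}{2}\,T-(1+o(1))\sqrt{\frac{(1-d^2)\,\ell\sum w_j^2}{6}}.
\]
\item If all $w_j=1$ and $\ell/n\to R>0$, then $V(M)/n\to\sup_{\beta>0}(\gamma(\beta)-R)/\beta$. For $a\neq b$, this limit equals $d^-$ if and only if $R\geq\ln(1/|d|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $h(u)=(1-d)u/2-\gamma(u)$. Then
\[
\frac{1-d}{2}\,T-\Gamma(\ell)=\inf_{\beta>0}\frac{\ell+\sum h(\beta w_j)}{\beta}.
\]
Since $g(u)=u/2-\ln\frac{\sinh(u/2)}{u/2}$, we have $h(u)=(1-d^2)u^2/24+O(u^4)$, and $h(u)$ is at least a positive constant times $\min(u,u^2)$. The latter bound shows that in the first claim the infimum is approached with $\beta\to0$, where the expansion applies.

In the second claim the limit is convex, hence continuous, in $R>0$, so the margin $\Delta$ does not affect it. Finally, $g(u)-g(|d|u)$ is less than $\ln(1/|d|)$ and tends to it.
\end{proof}

Equal deterministic bids secure the fraction $d^-$. So with unequal budgets, randomization loses its worth at a finite leak rate. For example, an adversary with twice the budget needs asymptotically exactly one bit per object to win all but $o(n)$ objects.

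\section{Short Messages}\label{s:few}
In this section all $w_j=1$, both budgets are scaled to $n/2$, and $M\geq2$. Implied constants are absolute, and $\varepsilon=n^{1/3}\ell^{7/6}$. For $U\in[0,1]^n$, let $\hat U$ be $U$ rescaled to have sum $n/2$. Thus $\B$'s algorithm bids $\hat U$ for uniform $U$.

Let $\psi(v)=v-\lfloor v\rfloor-\frac12$. For distinct $u,z\in[0,1]$ with $u<1$,
\begin{equation}\label{e:saw}
\one[u\leq z]+u-z=\tfrac12+\psi(u-z).
\end{equation}
This identity also underlies Stanley's Eulerian partition of the cube \cite{Sta}. Here it turns the auction into a game on a circle. The next lemma makes this precise, and serves both bidders.

\begin{lemma}\label{l:saw}
For $m=1,\ldots,M$, let $z^m$ be a fixed feasible sequence and let $U^m$ be uniform on $[0,1]^n$. The $U^m$ may depend on one another. Put
\[
N_m=\#\{j:\hat U^m_j\leq z^m_j\},\qquad S_m=\sum_j\psi\bigl(U^m_j-\min(z^m_j,1)\bigr).
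\]
Then $\E\max_m(N_m-n/2-S_m)^+=O(\varepsilon)$.
\end{lemma}
\begin{proof}
Drop the index $m$, and let $\tau=\ell+2\ln n$. Put $s=\frac2n\sum U_j$, $N(\sigma)=\#\{j:U_j\leq\sigma z_j\}$, and $\bar N(\sigma)=\E N(\sigma)\leq\sigma n/2$. We must bound $N(s)$. Up to sign, $N(\sigma)-N(1)$ is a sum of independent indicators with total mean at most $|\sigma-1|n/2$. By the inequalities of Hoeffding and Bernstein, except with probability $(2n+2)e^{-\tau}$, we have $|s-1|\leq\sqrt{2\tau/n}$ and
\[
N(\sigma)\leq\bar N(\sigma)+N(1)-\bar N(1)+\sqrt{n|\sigma-1|\tau}+\tau
\quad\text{for }\sigma=\tfrac1n,\tfrac2n,\ldots,2.
\]
Round $s$ up to such a $\sigma$. Then $\bar N(\sigma)\leq\sum U_j+1/2$, and (\ref{e:saw}) gives
\[
N(s)\leq N(\sigma)\leq n/2+S+O(n^{1/4}\tau^{3/4}+\tau)=n/2+S+O(\varepsilon).
\]
The $M$ exceptional events have total probability $O(1/n)$, and on them the difference is at most $n$.
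\end{proof}

The following is Lindeberg's method with a smoothed maximum, as in \cite{Cha}.

\begin{lemma}\label{l:clt}
Let $S$ be a sum of $n$ independent centered vectors in $[-1,1]^M$, and let $\zeta$ be the centered Gaussian vector with the same covariance. Then $|\E\max_mS_m-\E\max_m\zeta_m|=O(\varepsilon)$.
\end{lemma}
\begin{proof}
The function $F(v)=\theta^{-1}\ln\sum_me^{\theta v_m}$ is within $\ell/\theta$ of $\max_m v_m$. Its third derivative in a direction $h$ is at most $8\theta^2\|h\|_\infty^3$ in absolute value. Replace the summands one at a time by Gaussian vectors with the same covariance; these have $\E\|h\|_\infty^3=O(\ell^{3/2})$. By Taylor's formula, $\E F$ changes by $O(n\theta^2\ell^{3/2})$ in total. Take $\theta=n^{-1/3}\ell^{-1/6}$.
\end{proof}

We need the Gaussian form of the simplex mean width conjecture, proved in a recent preprint of Mulgund \cite[Corollary 2.7]{Mul}. If $\xi_1,\ldots,\xi_M$ are centered, jointly Gaussian, and have variances at most $1$, then
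\begin{equation}\label{e:simplex}
\E\max_m\xi_m\leq\sqrt{\frac{M}{M-1}}\;\omega_M.
\end{equation}
For $M=2$ this is elementary. It enters only through the next lemma, and the other sections do not depend on it. Let
\[
H=\omega_M\sqrt{\frac{(M+1)n}{12M}}.
\]

\begin{lemma}\label{l:fewB}
Bidding $\hat U$ secures at least $n/2-H-O(\varepsilon)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:saw} with $U^m=U$ and $z^m=y^m$, and then Lemma~\ref{l:clt}. They show that $\A$ wins at most $n/2+\E\max\zeta_m+O(\varepsilon)$, where $\var\zeta_m=n/12$.

A convex combination of $M$ translates of $\psi$ has slope $1$ on each of at most $M$ arcs that partition the circle. If the arcs have lengths $l_i$, its mean square is at least $\sum l_i^3/12\geq1/(12M^2)$. Hence every convex combination of the $\zeta_m$ has variance at least $n/(12M^2)$. Let $\zeta_0$ be one of least variance. Minimality gives $\E\,\zeta_0(\zeta_m-\zeta_0)\geq0$, and so
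\[
\var(\zeta_m-\zeta_0)\leq\var\zeta_m-\var\zeta_0\leq\frac n{12}\left(1-\frac1{M^2}\right).
\]
By (\ref{e:simplex}), $\E\max\zeta_m=\E\max(\zeta_m-\zeta_0)\leq H$.
\end{proof}

The adversary matches this bound by placing his $M$ candidate bids for each object at the vertices of a regular polygon, in random order.

\begin{lemma}\label{l:fewA}
No algorithm secures more than $n/2-H+O(\varepsilon)$.
\end{lemma}
\begin{proof}
Independently for each $j$, draw $\theta_j$ uniformly from $[0,1]$ and a uniform permutation $\pi_j$ of $\{1,\ldots,M\}$. Put $U^m_j=\theta_j+\pi_j(m)/M \bmod 1$ and $y^m=\hat U^m$. Fix a feasible $x$. By Lemma~\ref{l:saw} with $z^m=x$ and Lemma~\ref{l:clt} applied to $-S$,
\[
\E\min_mW(x,y^m)\leq n/2+\E\min_m\zeta_m+O(\varepsilon).
\]
For $0\leq\delta\leq1$, the mean square of $\psi(v)-\psi(v+\delta)$ over the circle is $\delta(1-\delta)$. So for $m\neq m'$,
\[
\var(\zeta_m-\zeta_{m'})=\frac n{M-1}\sum_{i=1}^{M-1}\frac iM\left(1-\frac iM\right)=\frac{(M+1)n}{6M}.
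\]
The differences of the $\zeta_m$ are therefore jointly distributed like those of independent normal variables of variance $(M+1)n/(12M)$. Hence $\E\min\zeta_m=-H$. Averaging over $X$ gives a fixed list that does as well.
\end{proof}

\begin{theorem}\label{t:few}
For equal budgets, unit values, and $M\geq2$,
\[
V(M)=\frac n2-\omega_M\sqrt{\frac{(M+1)n}{12M}}+O(n^{1/3}\ell^{7/6}).
\]
As $n\to\infty$, bidding $\hat U$ secures $n/2-(1+o(1))(n/2-V(M))$, uniformly over all $M\geq2$.
\end{theorem}
\begin{proof}
The formula follows from Lemmas~\ref{l:fewB} and~\ref{l:fewA}. Since $H=\Theta(\sqrt{n\ell})$, they also give the second claim for $\ell\leq n^{1/5}$.

Now let $\ell>n^{1/5}$. The function $\Lambda=n/2-\Gamma$ is concave and nondecreasing with $\Lambda(0)=0$, so $\Lambda(\ell+\Delta)=(1+o(1))\Lambda(\ell-\Delta)$. By Theorem~\ref{t:main}, bidding $\hat U$ loses at most $\Lambda(\ell+\Delta)+1$, while $n/2-V(M)\geq\Lambda(\ell-\Delta)-5$. The additive constants are negligible because $n/2-V(M)\geq n/2-V(2)\to\infty$.
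\end{proof}

Since $\omega_2=1/\sqrt\pi$, one bit costs $\sqrt{n/(8\pi)}+O(n^{1/3})$ objects.

\section{The Multiple-Bidder Case}\label{s:many}
Now there are $q=k-1$ disadvantaged bidders, all $k$ budgets are equal, and all $w_j=1$. As in \cite{KQT}, the disadvantaged bidders run a common algorithm independently. The informant sees all their bids $X$, and $W$ is the total number of objects they win. We call an algorithm \emph{position-randomized} if it applies a uniformly random permutation to a fixed initial sequence. The notion comes from \cite{KQT}, where nonuniform permutations are also allowed.

Let $c_*=\max_{0\leq s\leq1}(s-s^q)$. Fix $k$ and $c>c_*$, and define
\begin{gather*}
D(s)=c+s^q-s,\qquad \phi(s)=\int_0^s\frac{qv^{q-1}}{D(v)}\,dv,\qquad\beta=\phi(1),\\
t=c-\frac1{e^\beta-1},\qquad
R=\frac{\beta}{e^\beta-1}-1-\ln(1-e^{-\beta})-\int_0^1qs^{q-1}\ln D(s)\,ds.
\end{gather*}
The pair $(R,t)$ will be a leak rate and the share that can be secured at that rate. Put
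\[
Z(s)=(1-e^{-\beta})D(s)e^{-\phi(s)},\qquad K(s,r)=\frac{e^{-\phi(r)-\beta\one[r<s]}}{Z(s)}.
\]

\begin{lemma}\label{l:kernel}
For all $s,r\in[0,1]$,
\begin{equation}\label{e:marg}
\int_0^1K(v,r)\,qv^{q-1}dv=\int_0^1K(s,v)\,dv=1.
\end{equation}
If $(s,r)$ has density $qs^{q-1}K(s,r)$, then $\Pr\{r<s\}=t$ and
\begin{equation}\label{e:R}
\E\ln K(s,r)=-\beta t-\int_0^1\phi-\E\ln Z(s)=R>0.
\end{equation}
\end{lemma}
\begin{proof}
We have $D(0)=D(1)=c$, and differentiation gives
\[
\frac{qs^{q-1}}{Z(s)}=\frac{(e^{\phi})'(s)}{1-e^{-\beta}},\qquad (De^{-\phi})'=-e^{-\phi}.
\]
Splitting each integral at the jump of $K$ now gives (\ref{e:marg}). Since $\int_0^1\phi'D=1$,
\[
\Pr\{r<s\}=\frac1{e^\beta-1}\int_0^1(e^\phi)'(c-De^{-\phi})=t,\qquad
\E\phi(s)-\E\phi(r)=\int_0^1\phi'(c-D)=c\beta-1.
\]
These give the equalities in (\ref{e:R}). Finally, $R$ is the mutual information of $s$ and $r$, which are dependent.
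\end{proof}

We generate bidder $i$'s permutation by ranking independent uniform variables $U_{i,1},\ldots,U_{i,n}$. The variables $S_j=\max_iU_{i,j}$ are then independent with density $qs^{q-1}$. Let $\delta=n^{-1/4}$. Call a vector in $[0,1]^n$ \emph{regular} if each entry is within $\delta$ of its rank divided by $n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, a uniform vector is regular with probability $1-o(1)$.

\begin{lemma}\label{l:manyB}
The position-randomized algorithm with initial sequence proportional to $\phi(1/n),\ldots,\phi(n/n)$ secures $\E W\geq(t-o(1))n$ against an averaged adversary with $\ell\leq Rn$.
\end{lemma}
\begin{proof}
Scale the budgets to $\sum_i\phi(i/n)=n\int_0^1\phi+O(1)$. Put $Y'_j=Y_j+\delta\max\phi'$ and $W'=\#\{j:\phi(S_j)>Y'_j\}$. If every $U_i$ is regular, then $W\geq W'$. The first integral in (\ref{e:marg}) shows that
\[
\E\left[e^{-y-\beta\one[\phi(S_j)>y]}/Z(S_j)\right]\leq1
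\]
for $y=\phi(r)$, and hence for all $y\geq0$. Since $I(S;Y')\leq I(X;Y)\leq Rn$, inequality (\ref{e:DV}) gives
\[
-\E\sum Y'_j-\beta\,\E W'-n\,\E\ln Z(S_1)\leq Rn.
\]
Now $\E\sum Y'_j\leq n\int_0^1\phi+o(n)$, so (\ref{e:R}) gives $\E W'\geq tn-o(n)$.
\end{proof}

\begin{lemma}\label{l:manyA}
An averaged adversary with $\ell=Rn$ can force $\E W\leq tn+1$ against any common algorithm. An adversary with $M=\lfloor e^{Rn}\rfloor$ messages can force $\E W\leq(t+o(1))n$ against any common position-randomized algorithm.
\end{lemma}
\begin{proof}
At the cost of one object we may give ties to $\A$. He drops his largest bid (in the averaged case, the bid of largest mean) and adds a small constant to the others.

For the first claim, let $F_j$ be the distribution function of a disadvantaged bidder's bid on object $j$. Randomizing at atoms, write these bids as $F_j^{-1}(U_{i,j})$, with $U_{i,j}$ uniform and independent over $i$. Let $S_j=\max_iU_{i,j}$. Given $S$, the adversary draws each $r_j$ independently with density $K(S_j,\cdot)$ and bids $Y_j=F_j^{-1}(r_j)$. Each $r_j$ is uniform, so his budget holds in expectation. Since the $r_j$ are drawn coordinate by coordinate,
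\[
I(X;Y)\leq I(S;r)\leq\sum_jI(S_j;r_j)=Rn.
\]
He loses object $j$ only if $r_j<S_j$, which has probability $t$.

For the second claim, draw $M$ independent uniform vectors $r\in[0,1]^n$. For each, $\A$ lists the opponents' initial sequence, arranged in the order of $r$. Fix $\eta>0$ and let $n'=n-\lceil n^{3/4}\rceil$. Call $(S,r)$ \emph{good} if $r$ is regular,
\[
\#\{j:r_j<S_j+2\delta\}\leq(t+\eta)n,\quad\text{and}\quad\sum_{j\leq n'}\ln K(S_j,r_j)\leq Rn'+n^{2/3}.
\]
Suppose for a moment that $r$ has density $\prod_{j\leq n'}K(S_j,r_j)$ given $S$. By Lemma~\ref{l:kernel} and Chebyshev's inequality, $(S,r)$ is then good with probability $1-o(1)$. So with probability $1-o(1)$ over $S$, it is good with conditional probability at least $1/2$. For such $S$, an independent uniform $r$ makes a good pair with probability at least $\frac12e^{-Rn'-n^{2/3}}$. This quantity times $M$ tends to infinity, so the list contains such an $r$ with probability $1-o(1)$.

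If moreover every $U_i$ is regular, then wherever $r_j\geq S_j+2\delta$, the rank of $\A$'s bid is at least that of every opponent's bid. Hence $\E W\leq(t+\eta+o(1))n$ for some fixed list. Let $\eta\to0$.
\end{proof}

As $c\to\infty$, we have $K\to1$ uniformly, so $R\to0$ and $t\to q/k$. Also $\phi(s)/\beta\to s^{k-1}$, which recovers the initial sequence of \cite{KQT}. As $c\downarrow c_*$, we have $\beta\to\infty$, $t\to c_*$, and
\[
R\to R_*=-1-\int_0^1qs^{q-1}\ln(c_*+s^q-s)\,ds,
\]
which is finite when $k\geq3$. By continuity, every rate in $(0,R_*)$ arises from some $c$.

\begin{theorem}\label{t:many}
Assume equal budgets and unit values, fix $k\geq2$ and $c>c_*$, and let $n\to\infty$. The largest expected total that the disadvantaged bidders can secure with a common algorithm is $(t+o(1))n$ in each of the following settings:
\begin{enumerate}
\item the algorithm is arbitrary, and the adversary is averaged with $\ell=Rn$;
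\item the algorithm is position-randomized, and the adversary has $\lfloor e^{Rn}\rfloor$ messages.
\end{enumerate}
The algorithm of Lemma~\ref{l:manyB} attains this total in both. If $R$ is replaced by a rate above $R_*$, the total is $(c_*+o(1))n$ in both.
\end{theorem}
\begin{proof}
Lemmas~\ref{l:manyB} and~\ref{l:manyA} give the first part. Letting $c\downarrow c_*$ gives the upper bound above $R_*$. For the matching lower bound, let $s_*$ maximize $s-s^q$. Each bidder spreads his budget evenly over $\lceil(1-s_*)n\rceil$ random objects. On average these cover at least $(1-s_*^q)n$ objects, and $\A$ can match at most $\lceil(1-s_*)n\rceil$ of them.
\end{proof}

\section{Extensions and Open Problems}\label{s:end}
The margins in Theorem~\ref{t:main} disappear when all constraints hold on average.

\begin{theorem}
Suppose that there are two bidders, $\B$'s budget holds in expectation, and $\A$ is averaged with $\ell>0$. For all budgets and values, the supremum of what $\B$ can secure is exactly $\Gamma(\ell)$.
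\end{theorem}
\begin{proof}
Given $\beta$, let $\B$ draw $X_j\sim P(\beta w_j,\lambda,\mu)$ independently, with $\lambda a=\mu b$ scaled so that $\E\sum X_j=b$. By (\ref{e:P}) and (\ref{e:DV}),
\[
\mu b-\lambda\,\E\sum Y_j-\beta\,\E W+G(\beta)\leq\ell.
\]
Hence $\E W\geq(G(\beta)-\ell)/\beta$.

Conversely, fix $X$. Minimizing $\E W$ over $\A$'s conditional distributions is a convex program, and $Y=0$ satisfies both constraints strictly. If $v$ is its value, there are multipliers $\eta,\theta\geq0$ such that every conditional distribution with finite mean and information satisfies
\begin{equation}\label{e:lag}
v\leq\E W+\eta\Bigl(\E\sum Y_j-a\Bigr)+\theta\bigl(I(X;Y)-\ell\bigr).
\end{equation}
Raising both multipliers by $\epsilon$ lowers the right side by at most $\epsilon(a+\ell)$, so it suffices to treat positive multipliers. Put $\beta=1/\theta$, $\lambda=\eta\beta$, and $\mu=\lambda a/b$. Let $Q$ be the product of the $Q(\beta w_j,\lambda,\mu)$. Given $X$, draw $Y$ from the distribution $\tilde Q$ proportional to $e^{-\lambda\sum y_j-\beta W(X,y)}Q(dy)$. By (\ref{e:Q}),
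\[
I(X;Y)\leq\E\ln\frac{d\tilde Q}{dQ}(Y)\leq G(\beta)+\mu b-\lambda\,\E\sum Y_j-\beta\,\E W.
\]
The right side of (\ref{e:lag}) is then at most $(G(\beta)-\ell)/\beta\leq\Gamma(\ell)$.
\end{proof}

Several questions remain. We do not know the analogue of Theorem~\ref{t:few} for unequal budgets or more bidders. For $k\geq3$, Theorem~\ref{t:many} does not decide whether some common algorithm beats the position-randomized ones against an adversary with a strict budget and a fixed number of messages. Finally, each arc in the information graphs of \cite{KQT} could be given a capacity in bits. Equilibria in which several rival bidders receive leaks are still to be found.

\end{document}
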